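# A short proof of subsequential convergence for the proximal method in $l_0$-regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the proximal method for minimizing $F+\alpha\|\cdot\|_0$ in a separable Hilbert space with an orthonormal basis. The functional $F$ is bounded from below, is coercive on the span of any finitely many basis vectors, and has an $L$-Lipschitz gradient. For inverse step sizes in an interval $[L+\epsilon,\bar s]$ with $\epsilon>0$, we give a short, self-contained proof that a subsequence of the iterates converges in norm to a stationary point. This contains the convergence theorem of Muoi and Hiep, which assumes coercivity on the whole space and asserts weak convergence. The proof uses a single inequality, first to confine the iterates to a finite-dimensional subspace and then to identify the limit.

**Keywords** Proximal method · $l_0$-regularization · Hard thresholding · Nonlinear inverse problems

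## 1 Introduction

Let $H$ be a real separable Hilbert space with an orthonormal basis $\{\varphi_i\}_{i\in\Lambda}$, and write $u_i=\langle u,\varphi_i\rangle$. Put $|x|_0=1$ for $x\ne0$ and $|0|_0=0$. Given $\alpha>0$ and a Fréchet differentiable functional $F:H\to\mathbb R$, we consider the problem

$$\min_{u\in H}\ \Theta(u):=F(u)+\alpha\Phi(u),\qquad \Phi(u):=\sum_{i\in\Lambda}|u_i|_0. \tag{1}$$

In $l_0$-regularization of an ill-posed equation $K(u)=y$, the term $F(u)$ measures the misfit between $K(u)$ and noisy data. It may be nonconvex when $K$ is nonlinear.

The proximal method for (1) alternates gradient steps with hard thresholding. Blumensath and Davies [1] analyzed it for linear least squares, and Lu [5] for convex $F$ on $\mathbb R^n$. Both show that the support of the iterates eventually stops changing. Bredies, Lorenz and Reiterer [3] obtained strong subsequential convergence for discontinuous thresholding with a class of nonconvex penalties in sequence space. Wachsmuth [9] treated $L^0(\Omega)$ costs, with a fixed-point theorem that requires a completely continuous gradient. For general penalties in Euclidean spaces, where bounded sequences have cluster points automatically, see Pauwels [7] and Kume and Yamada [4].

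Muoi and Hiep [6, Theorem 4.1] consider a coercive $F$, bounded from below, with an $L$-Lipschitz gradient, and inverse step sizes in $[L+\epsilon,\bar s]$. Their theorem states that a subsequence of the iterates converges weakly to a stationary point. Their proof passes to the limit in each coordinate, in three cases. It also takes for granted that the gradients converge weakly to the gradient at the limit, which needs justification (Remark 4.1).

We prove this theorem by combining two known devices. The first is Lu's observation that a change of support costs a fixed decrease of the objective [5, Theorem 3.4(i)]. The second is the comparison of a cluster point with the limiting objective value, used by Razaviyayn, Hong and Luo for continuous majorants in $\mathbb R^n$ [8, Theorem 1]. Our contribution is to obtain both from one inequality, so that the other steps of the usual argument can be left out (Remark 4.2). The paper provides:

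- A three-paragraph proof of [6, Theorem 4.1], preceded only by two elementary computations.
- A stronger conclusion from the same proof. The subsequence converges in norm, and coercivity is needed only on spans of finitely many basis vectors.

Sections 2 and 3 contain the two computations and the assumptions. Section 4 proves the theorem. Section 5 concerns step sizes, and Section 6 applies the result to the inverse source problem of [6].

## 2 Minimizers of the quadratic approximation

For $\lambda>0$ and $x\in\mathbb R$, let

$$P_\lambda(x)=\begin{cases}\{0\}&\text{if }|x|<\sqrt\lambda,\\ \{0,x\}&\text{if }|x|=\sqrt\lambda,\\ \{x\}&\text{if }|x|>\sqrt\lambda.\end{cases}$$

The *proximal operator* is $\mathbb P_\lambda(w)=\{z\in H: z_i\in P_\lambda(w_i)\text{ for all }i\}$. For $s>0$ we abbreviate

$$T_s(u):=\mathbb P_{2\alpha/s}\Big(u-\frac1s\nabla F(u)\Big).$$

The *quadratic approximation* of $\Theta$ at $u$ is

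$$\Theta_s(v,u):=F(u)+\langle\nabla F(u),v-u\rangle+\frac s2\|v-u\|^2+\alpha\Phi(v). \tag{2}$$

In particular, $\Theta_s(u,u)=\Theta(u)$. The following fact is standard, and we prove it for completeness.

**Lemma 2.1** *For $s>0$ and $u\in H$, the minimizers of $\Theta_s(\cdot,u)$ are exactly the elements of $T_s(u)$.*

*Proof* Put $w=u-\frac1s\nabla F(u)$ and $\lambda=2\alpha/s$. Up to a constant independent of $v$, the value $\Theta_s(v,u)$ is

$$\frac s2\sum_{i\in\Lambda}\big((v_i-w_i)^2+\lambda|v_i|_0\big).$$

The $i$th summand equals $w_i^2$ if $v_i=0$. Otherwise it is at least $\lambda$, with equality exactly when $v_i=w_i$. Its minimizers therefore form the set $P_\lambda(w_i)$. Any choice of these minimizers is square summable and makes the sum at most $\|w\|^2<\infty$. Hence the sum is minimal exactly when each summand is. $\square$

## 3 Assumptions and stationary points

**Assumption 1**

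a) *$F$ is bounded from below. On the span of any finitely many basis vectors, $F(u)\to\infty$ as $\|u\|\to\infty$.*

b) *There is $L>0$ such that $\|\nabla F(u)-\nabla F(v)\|\le L\|u-v\|$ for all $u,v\in H$.*

Every functional satisfying Assumption 1 of [6] satisfies these conditions. Condition b) gives

$$F(v)-F(u)-\langle\nabla F(u),v-u\rangle=\int_0^1\langle\nabla F(u+t(v-u))-\nabla F(u),v-u\rangle\,dt\le\frac L2\|v-u\|^2,$$

and therefore

$$\Theta(v)+\frac{s-L}2\|v-u\|^2\le\Theta_s(v,u)\qquad(u,v\in H,\ s>0). \tag{3}$$

We use the same notion of stationarity as [6].

**Definition 3.1** A point $u^*\in H$ is a *stationary point* of $\Theta$ if $u^*\in T_{s^*}(u^*)$ for some $s^*\ge L$.

## 4 Convergence of the proximal method

Starting from any $u^0\in H$, the method chooses

$$u^{k+1}\in T_{s^k}(u^k),\qquad k=0,1,2,\dots, \tag{4}$$

with ties broken arbitrarily.

**Theorem 4.1 (Convergence)** *Let Assumption 1 hold, and let $\{u^k\}$ satisfy (4) with $s^k\ge L+\epsilon$ for all $k$, where $\epsilon>0$. Then $\{u^k\}$ is bounded and lies in a finite-dimensional subspace of $H$. For each finite cluster point $s^*$ of $\{s^k\}$, a subsequence of $\{u^k\}$ converges in norm to a point $u^*$ with $u^*\in T_{s^*}(u^*)$.*

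*In particular, if $s^k\in[L+\epsilon,\bar s]$ for all $k$, a subsequence converges in norm, and hence weakly, to a stationary point of $\Theta$.*

*Proof* By (3) and Lemma 2.1, for every $k$ and every $v\in H$,

$$\Theta(u^{k+1})+\frac{s^k-L}{2}\|u^{k+1}-u^k\|^2\le\Theta_{s^k}(u^{k+1},u^k)\le\Theta_{s^k}(v,u^k). \tag{5}$$

Taking $v=0$ shows that $\Theta(u^1)$ is finite. Taking $v=u^k$ makes the right side $\Theta(u^k)$. Thus $\Theta(u^k)$ decreases to a limit $m\ge\inf F>-\infty$.

If a coordinate is zero in $u^k$ and nonzero in $u^{k+1}$, its new modulus is at least $\sqrt{2\alpha/s^k}$. By (5) with $v=u^k$, such a step lowers $\Theta$ by at least

$$\frac{s^k-L}{2}\cdot\frac{2\alpha}{s^k}\ \ge\ \frac{\alpha\epsilon}{L+\epsilon}.$$

This can happen only finitely often. So, from some index $N\ge1$ on, the iterates lie in $V=\operatorname{span}\{\varphi_i:u^N_i\ne0\}$, which is finite-dimensional because $\Theta(u^N)<\infty$. They are bounded, since $F(u^k)\le\Theta(u^N)$ for $k\ge N$ and $F$ is coercive on $V$.

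By the Bolzano–Weierstrass theorem, we can choose $k_j\to\infty$ with $s^{k_j}\to s^*$ and $u^{k_j}\to u^*\in V$ in norm. The nonzero coordinates of $u^*$ are nonzero in $u^{k_j}$ for large $j$, and $F$ is continuous, so $\Theta(u^*)\le m$. On the other hand, (5) gives $m\le\Theta_{s^{k_j}}(v,u^{k_j})$ for each fixed $v$. Letting $j\to\infty$ and using the continuity of $F$ and $\nabla F$, we obtain

$$\Theta_{s^*}(u^*,u^*)=\Theta(u^*)\le m\le\Theta_{s^*}(v,u^*)\qquad\text{for all }v\in H.$$

By Lemma 2.1, $u^*\in T_{s^*}(u^*)$. $\square$

**Remark 4.1** The proof in [6] selects $u^{k_j}\rightharpoonup u^*$ and infers from boundedness that $\nabla F(u^{k_j})\rightharpoonup\nabla F(u^*)$. This inference fails for general bounded sequences. For example, take $\Lambda=\mathbb N$ and $F(u)=\sqrt{1+\|u\|^2}$, which is positive and coercive and has a $1$-Lipschitz gradient. Then $\varphi_1+\varphi_j\rightharpoonup\varphi_1$, but

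$$\nabla F(\varphi_1+\varphi_j)\rightharpoonup\frac{\varphi_1}{\sqrt3}\ne\frac{\varphi_1}{\sqrt2}=\nabla F(\varphi_1).$$

For the actual iterates the assertion is true, because Theorem 4.1 places them in a finite-dimensional subspace.

**Remark 4.2** The shortest other route we know repairs [6] by the support argument of [1, 5] and then finishes as in [7] or [9]. After establishing descent, it proves $\|u^{k+1}-u^k\|\to0$ and deduces that the support becomes constant. It then extracts a convergent subsequence, shows that the shifted subsequence $u^{k_j+1}$ has the same limit, and verifies that the thresholding map has a closed graph, with the threshold varying.

The proof above needs no limit of successive differences, no shifted subsequence, and no closed-graph argument or case analysis at the threshold. It also counts only the steps at which a coordinate enters the support. Our claim of greater simplicity refers to this route and to [6]. We have not been able to compare the proofs in [3] with ours in detail.

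## 5 Step size choice

If $\liminf_k s^k$ is finite, Theorem 4.1 applies with $s^*=\liminf_k s^k$. No smaller parameter can be guaranteed. To see this, take $H=\mathbb R$, $\alpha=1$ and $F(u)=\frac12(u-2)^2$, so that $L=1$. Then $T_s(0)=P_{2/s}(2/s)$ contains $0$ exactly when $s\ge2$. Thus $u^k\equiv0$ satisfies (4) with $s^k\equiv2$, and its limit is a fixed point for no $s<2$. The words "for some $s^*\ge L$" in Definition 3.1 therefore cannot be replaced by "for every $s^*\ge L$".

The margin $\epsilon$ served only to reduce the problem to finite dimension. This settles, for discretized problems, the backtracking case $s^k\le L$ left open in [6, Section 5]. The argument is that of [8, Theorem 1].

**Proposition 5.1** *Let $\dim H<\infty$ and let Assumption 1 hold. Suppose that $\{u^k\}$ satisfies (4) with $0<s^k\le\bar s$, where $\bar s\ge L$, and that $\Theta(u^{k+1})\le\Theta_{s^k}(u^{k+1},u^k)$ for all $k$. Then $\{u^k\}$ is bounded, and each of its cluster points is stationary.*

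*Proof* The hypotheses and Lemma 2.1 give

$$\Theta(u^{k+1})\le\Theta_{s^k}(v,u^k)\le\Theta_{\bar s}(v,u^k)\qquad\text{for all }v\in H.$$

With $v=u^k$, we see that $\Theta(u^k)$ decreases to a finite limit $m$, so the iterates are bounded by coercivity. At a cluster point $u^*$, the last paragraph of the proof of Theorem 4.1 gives $\Theta(u^*)\le m\le\Theta_{\bar s}(v,u^*)$ for all $v$. Hence $u^*\in T_{\bar s}(u^*)$. $\square$

## 6 Application to an inverse source problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $a\in L^\infty(\Omega)$ have a positive lower bound, and let $u_0\in H^{1/2}(\partial\Omega)$. For $y\in H=L^2(\Omega)$, denote by $K(y)$ the weak solution of

$$-\operatorname{div}(a\nabla u)=y\ \text{ in }\Omega,\qquad u=u_0\ \text{ on }\partial\Omega.$$

Given data $u^\delta\in H$, the functional considered in [6, Section 6] is $F(y)=\frac12\|K(y)-u^\delta\|^2$.

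We have $K(y)=Ay+K(0)$, where $A:H\to H$ is the solution operator for zero boundary values. It is compact by Rellich's theorem, and injective by the weak formulation. Hence $A\varphi_i\to0$, and the vectors $\varphi_i/\|A\varphi_i\|$ form an unbounded sequence on which $F$ is bounded. So $F$ is not coercive on $H$, and the hypothesis of [6, Theorem 4.1] fails for this example before discretization.

Our Assumption 1 does hold. Indeed, $F\ge0$, and $\nabla F(y)=A^*(K(y)-u^\delta)$ is Lipschitz with $L=\|A\|^2$. Injectivity of $A$ makes $F$ coercive on every finite-dimensional subspace. This use of injectivity corresponds to the finite basis injectivity property of Bredies and Lorenz [2]. Theorem 4.1 therefore yields a subsequence converging in $L^2(\Omega)$ to a stationary point whenever $s^k\in[\|A\|^2+\epsilon,\bar s]$.

## 7 Conclusion

Under Assumption 1 and with $s^k\in[L+\epsilon,\bar s]$, inequality (5) gives subsequential norm convergence of the proximal method to a stationary point. The choice $v=u^k$ shows that only finitely many coordinates are used after the first step, and an arbitrary $v$ identifies the limit. We have worked with an orthonormal basis, as in the statement and proof of [6, Theorem 4.1], and make no claim about general frames or about convergence of the whole sequence.
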